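# A SHORT CONVERGENCE PROOF FOR THE AUGMENTED LAGRANGIAN ALGORITHMS OF CONN, GOULD, AND TOINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given of the two main results of Conn, Gould, and Toint (1991) on augmented Lagrangian algorithms for smooth problems with equality constraints and simple bounds. First, any limit point at which the gradients of the constraints and active bounds are linearly independent is a Kuhn–Tucker point. Second, the penalty parameter is reduced only finitely often if the iterates converge to a Kuhn–Tucker point with nonsingular Kuhn–Tucker matrices, provided that the tolerances and multiplier estimates obey the original restrictions. The first proof rests on the summability of the tolerances over the whole run. The second compares each iteration with its predecessor only, and does not need Lipschitz continuous second derivatives.

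**Key words.** augmented Lagrangian, global convergence, penalty parameter, error bound, simple bounds

**AMS(MOS) subject classifications.** 65K05, 90C30

## 1. Introduction

This paper concerns two algorithms for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in B=\{x\in R^n\mid l\le x\le u\}. \tag{1.1}$$

The vector $c(x)$ has $m$ components, the box $B$ is nonempty, and infinite bounds are allowed. Our standing assumption is

(AS1) $f$ and $c$ are twice continuously differentiable on $B$.

Both algorithms are due to Conn, Gould, and Toint (1991), a paper we refer to as CGT. Each iteration computes an approximate stationary point, over $B$, of the augmented Lagrangian

$$\Phi(x,\lambda,S,\mu)=f(x)+\lambda^Tc(x)+\frac1{2\mu}\,c(x)^TSc(x) \tag{1.2}$$

of Hestenes (1969) and Powell (1969). Here $\lambda$ is a multiplier estimate, $S$ a positive diagonal scaling matrix, and $\mu>0$ the penalty parameter.

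The main theorem of CGT (Theorem 4.4) says that a limit point satisfying a rank condition is a Kuhn–Tucker point. It assumes neither that this point is feasible nor that the multiplier estimates are bounded. Its companion (Theorem 5.3) says that $\mu$ stays away from zero if the whole sequence converges, certain Kuhn–Tucker matrices are nonsingular, and the tolerances and multiplier estimates are suitably chosen. We prove both theorems, with all their conclusions, for both algorithms and for general bounds.

The analysis of CGT was extended to linear constraints by Conn, Gould, Sartenaer, and Toint (1996), whose framework is followed in the recent work of Borie, Bastin, and Dellacherie (2026). Friedlander and Saunders (2005) adapt the analysis to linearized constraints, and invoke Lemma 4.1 of CGT for the central fact that $\mu\lambda\to0$ whenever $\mu\to0$. Safeguarded methods obtain this fact by design, confining $\lambda$ to a fixed set (Andreani, Birgin, Martínez, and Schuverdt (2008)) or to a slowly growing one (Birgin, De Marchi, and Mehlitz (2026)). Birgin, Fernández, and Martínez (2012) and Kanzow and Steck (2018) control the penalty parameter of safeguarded methods by means of local error bounds; see also Fernández and Solodov (2012). The safeguarded methods use different updating rules, so their theory does not contain the theorems of CGT.

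Our proof departs from the original in three places.

1. To control the multipliers, CGT cut the run into blocks, derive coupled recurrences between blocks, and solve these in three cases. We observe that the tolerances, although repeatedly reset, have a finite sum. A single inequality then suffices.
2. To treat the bounds, CGT classify the variables by their limiting behaviour, eventually using seven index sets. We use only that the projected gradient is continuous and that each of its components is given by one of three smooth formulae.
3. To bound the penalty parameter, CGT propagate an explicit estimate of the multiplier error by induction. We observe that passing the feasibility test already certifies the accuracy of the next multiplier. It is then enough to look back one iteration.

Several ingredients are borrowed. The reduction of feasibility to $\mu\lambda\to0$ and the comparison with least-squares multipliers are those of CGT, who build on Bertsekas (1982, Prop. 2.3). Working directly with the bounds inactive at the limit follows Friedlander and Saunders. The limit taken in Lemma 4.2 is an elementary case of Kronecker's lemma. Lemma 5.1 is a known type of error bound; see Pang and Qi (1993) and the quasi-regular case in Facchinei, Fischer, and Kanzow (1998). The idea of applying such a bound to the penalty parameter comes from the papers cited above. All of these ingredients are proved here.

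Notation is fixed in § 2 and the algorithms are recalled in § 3. The two theorems are proved in §§ 4 and 5. An example in § 6 explains the role of summability, and § 7 compares our statements with the original ones.

## 2. Notation

Let $g(x)$ be the gradient of $f$ and $A(x)$ the $m$-by-$n$ Jacobian of $c$. The Lagrangian $f+\lambda^Tc$ has gradient $g_L(x,\lambda)=g(x)+A(x)^T\lambda$ and Hessian $H_L(x,\lambda)$ with respect to $x$.

Let $P[\cdot]$ be the Euclidean projection onto $B$, and put $P(x,v)=x-P[x-v]$. This map is continuous. Since the projection acts componentwise,

$$P(x,v)_i\ \text{ is one of the numbers }\ v_i,\quad x_i-l_i,\quad x_i-u_i, \tag{2.1}$$

where only finite bounds can occur. A point $x\in B$ is a *Kuhn–Tucker point* of (1.1), with multiplier $\lambda$, if

$$P(x,g_L(x,\lambda))=0\quad\text{and}\quad c(x)=0. \tag{2.2}$$

When $B=\{x\mid x\ge0\}$, the first equation is the usual complementarity condition $\min(x,g_L(x,\lambda))=0$.

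Given $x^*\in B$, let

$$I=\{i\mid l_i<x_i^*<u_i\},$$

and let $\hat g(x)$ and $\hat A(x)$ consist of the components of $g(x)$ and the columns of $A(x)$ indexed by $I$. Wherever $\hat A(x)$ has rank $m$, define

$$M(x)=(\hat A(x)\hat A(x)^T)^{-1}\hat A(x),\qquad \lambda(x)=-M(x)\hat g(x). \tag{2.3}$$

Thus $M(x)$ is a left inverse of $\hat A(x)^T$, and $\lambda(x)$ is the *least-squares multiplier estimate*.

Vector norms are arbitrary but fixed, and matrix norms are subordinate to them. Constants implied by $O(\cdot)$ never depend on the iteration number.

## 3. Statement of the algorithms

We state the two algorithms together, since they differ only in the multiplier update and the permitted range of one constant.

ALGORITHMS 1 AND 2.

**Step 0 [Initialization].** Choose $\lambda^{(0)}$, positive constants $\mu_0,\omega_0,\eta_0,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta,\nu$, and constants $\tau,\gamma,\gamma_1\in(0,1)$. Algorithm 2 also permits $\alpha_\eta=0$. Set $k=0$ and $(p_0,q_0)=(0,0)$.

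**Step 1 [Inner iteration].** Put $\mu^{(k)}=\mu_0\tau^{p_k}$, $\theta^{(k)}=\min(\mu^{(k)},\gamma_1)$, and

$$\omega^{(k)}=\omega_0(\theta^{(k)})^{\alpha_\omega+q_k\beta_\omega},\qquad \eta^{(k)}=\eta_0(\theta^{(k)})^{\alpha_\eta+q_k\beta_\eta}. \tag{3.1}$$

Choose a diagonal matrix $S^{(k)}$ with diagonal entries in a fixed compact subinterval of $(0,\infty)$. Find $x^{(k)}\in B$ satisfying

$$\|P(x^{(k)},\nabla_x\Phi^{(k)})\|\le\omega^{(k)}, \tag{3.2}$$

where $\nabla_x\Phi^{(k)}=\nabla_x\Phi(x^{(k)},\lambda^{(k)},S^{(k)},\mu^{(k)})$. Write $c^{(k)}=c(x^{(k)})$ and

$$\bar\lambda^{(k)}=\lambda^{(k)}+S^{(k)}c^{(k)}/\mu^{(k)}. \tag{3.3}$$

**Step 2 [Feasibility test].** If $\|c^{(k)}\|\le\eta^{(k)}$, call the iteration *successful* and set $(p_{k+1},q_{k+1})=(p_k,q_k+1)$. Otherwise set $(p_{k+1},q_{k+1})=(p_k+1,0)$.

**Step 3 [Multiplier update].**

- *Algorithm* 1. Put $\hat\lambda^{(k+1)}=\bar\lambda^{(k)}$, and accept it if the iteration is successful.
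- *Algorithm* 2. Compute any estimate $\hat\lambda^{(k+1)}$, and accept it if $\|\hat\lambda^{(k+1)}\|\le\nu(\mu^{(k+1)})^{-\gamma}$, where $\mu^{(k+1)}=\mu_0\tau^{p_{k+1}}$.

Set $\lambda^{(k+1)}=\hat\lambda^{(k+1)}$ if the estimate is accepted, and $\lambda^{(k+1)}=\lambda^{(k)}$ if not. Increase $k$ by one and return to Step 1.

The counters $p_k$ and $q_k$ merely put the recursions of CGT in closed form. A successful iteration keeps $\mu$ and multiplies the tolerances by $\theta^{\beta_\omega}$ and $\theta^{\beta_\eta}$. An unsuccessful one multiplies $\mu$ by $\tau$ and resets the tolerances to $\omega_0\theta^{\alpha_\omega}$ and $\eta_0\theta^{\alpha_\eta}$. In particular, either all late iterations are successful or $\mu^{(k)}\to0$.

We omit the stopping test and study infinite runs. With the zero stopping tolerances used in the analysis of CGT, that test is passed only at an exact solution of (2.2).

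Let $s_1=\sup_k\|(S^{(k)})^{-1}\|$ and $s_2=\sup_k\|S^{(k)}\|$, both of which are finite. From (1.2) and (3.3),

$$\nabla_x\Phi^{(k)}=g_L(x^{(k)},\bar\lambda^{(k)}) \tag{3.4}$$

and

$$\|c^{(k)}\|\le s_1\mu^{(k)}\|\bar\lambda^{(k)}-\lambda^{(k)}\|. \tag{3.5}$$

## 4. Global convergence analysis

The following condition will be imposed only at the limit point $x^*$ under study. Our assumptions keep the labels they have in CGT.

(AS3) The matrix $\hat A(x^*)$ has rank $m$.

We start with two facts that depend on the updating rules alone.

LEMMA 4.1. *The series $\sum_k\omega^{(k)}$ converges. So does $\sum_k\eta^{(k)}$ if $\alpha_\eta>0$, and in particular for Algorithm 1.*

*Proof.* The pairs $(p_k,q_k)$ increase strictly in lexicographic order, so none occurs twice. As $\theta^{(k)}\le\mu_0\tau^{p_k}$ and $\theta^{(k)}\le\gamma_1$, for any $\alpha,\beta>0$ we have

$$\sum_{k\ge0}(\theta^{(k)})^{\alpha+q_k\beta}\le\sum_{p\ge0}\sum_{q\ge0}(\mu_0\tau^p)^\alpha\gamma_1^{q\beta}<\infty.\qquad\square$$

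LEMMA 4.2. *For either algorithm, $\mu^{(k)}\to0$ implies $\mu^{(k)}\|\lambda^{(k)}\|\to0$.*

*Proof.* In Algorithm 1 the multiplier changes at iteration $j$ only if $\|c^{(j)}\|\le\eta^{(j)}$, and then by at most $s_2\eta^{(j)}/\mu^{(j)}$. Hence

$$\mu^{(k)}\|\lambda^{(k)}\|\le\mu^{(k)}\|\lambda^{(0)}\|+s_2\sum_{j<k}\frac{\mu^{(k)}}{\mu^{(j)}}\,\eta^{(j)}.$$

The $j$th term of the sum tends to zero as $k\to\infty$ and never exceeds $\eta^{(j)}$. By Lemma 4.1 and dominated convergence, the sum tends to zero.

In Algorithm 2, the acceptance rule and the monotonicity of $\mu^{(k)}$ give $\|\lambda^{(k)}\|\le\max(\|\lambda^{(0)}\|,\nu(\mu^{(k)})^{-\gamma})$. This suffices because $\gamma<1$. □

The main theorem now follows.

THEOREM 4.3. *Assume* (AS1). *Let $\{x^{(k)}\}$, $k\in K$, be a subsequence of the iterates of Algorithm 1 or 2 converging to a point $x^*$ at which* (AS3) *holds, and put $\lambda^*=\lambda(x^*)$. Then the following hold.*

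(i) *For some $a_1,a_2>0$ and all large $k\in K$,*

$$\|\bar\lambda^{(k)}-\lambda^*\|\le a_1\omega^{(k)}+a_2\|x^{(k)}-x^*\|, \tag{4.1}$$

$$\|\lambda(x^{(k)})-\lambda^*\|\le a_2\|x^{(k)}-x^*\|, \tag{4.2}$$

$$\|c^{(k)}\|\le s_1\mu^{(k)}\big(a_1\omega^{(k)}+\|\lambda^{(k)}-\lambda^*\|+a_2\|x^{(k)}-x^*\|\big). \tag{4.3}$$

(ii) *The point $x^*$ is a Kuhn–Tucker point of* (1.1) *with multiplier $\lambda^*$, and both $\bar\lambda^{(k)}$ and $\lambda(x^{(k)})$ tend to $\lambda^*$ along $K$.*

(iii) *$\nabla_x\Phi^{(k)}\to g_L(x^*,\lambda^*)$ along $K$.*

*Proof.* Take $k\in K$ large. By (3.2) and Lemma 4.1, $P(x^{(k)},\nabla_x\Phi^{(k)})\to0$. For $i\in I$, both $x_i^{(k)}-l_i$ and $x_i^{(k)}-u_i$ stay away from zero, so only the first alternative in (2.1) is possible. Thus (3.2) and (3.4) give

$$\hat g(x^{(k)})+\hat A(x^{(k)})^T\bar\lambda^{(k)}=O(\omega^{(k)}).$$

The entries of $M(x)$ and $\lambda(x)$ are rational functions of those of $g(x)$ and $A(x)$, with a denominator that is nonzero at $x^*$ by (AS3). They are therefore defined near $x^*$ and differentiable at $x^*$. This gives (4.2), and also

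$$\bar\lambda^{(k)}-\lambda(x^{(k)})=M(x^{(k)})\big(\hat g(x^{(k)})+\hat A(x^{(k)})^T\bar\lambda^{(k)}\big)=O(\omega^{(k)}).$$

The triangle inequality now yields (4.1) and, with (3.5), also (4.3).

By (4.1) and (4.2), both multiplier estimates tend to $\lambda^*$ along $K$. Hence (iii) follows from (3.4), and passing to the limit in (3.2) gives $P(x^*,g_L(x^*,\lambda^*))=0$.

It remains to show that $c(x^*)=0$. If all late iterations are successful, then $q_k\to\infty$ and eventually $\|c^{(k)}\|\le\eta^{(k)}\to0$. Otherwise $\mu^{(k)}\to0$, and the right-hand side of (4.3) tends to zero along $K$ by Lemma 4.2. □

## 5. Asymptotic convergence analysis

To control the penalty parameter we need the nonsingularity assumption of CGT. Subscripts in brackets select the indicated rows and columns of $H_L$, and the indicated columns of $A$.

(AS5) The point $x^*$ is a Kuhn–Tucker point with multiplier $\lambda^*$, and the matrix

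$$\begin{pmatrix}H_L(x^*,\lambda^*)_{[J,J]}&(A(x^*)_{[J]})^T\\ A(x^*)_{[J]}&0\end{pmatrix} \tag{5.1}$$

is nonsingular whenever $I\subseteq J\subseteq\{i\mid g_L(x^*,\lambda^*)_i=0\}$.

Strict complementarity is not required. The next lemma does not involve the algorithms.

LEMMA 5.1. *Under* (AS1) *and* (AS5), *there is a constant $\kappa$ such that*

$$\|x-x^*\|+\|\lambda-\lambda^*\|\le\kappa\big(\|P(x,g_L(x,\lambda))\|+\|c(x)\|\big)$$

*for all $(x,\lambda)\in B\times R^m$ sufficiently near $(x^*,\lambda^*)$.*

*Proof.* Write $z=(x,\lambda)$ and $z^*=(x^*,\lambda^*)$. Consider the finitely many differentiable maps $G=(G_1,\dots,G_n,c)$ in which each $G_i$ is one of the functions $g_L(x,\lambda)_i$, $x_i-l_i$, $x_i-u_i$, only finite bounds being used. By (2.1), at each $z$ the vector $(P(x,g_L(x,\lambda)),c(x))$ equals $G(z)$ for one of these maps. It therefore suffices to show, for each $G$, that

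$$\|z-z^*\|=O(\|G(z)\|)\quad\text{as } z\to z^*. \tag{5.2}$$

This is clear if $G(z^*)\ne0$. Suppose that $G(z^*)=0$, and let $J$ be the set of indices for which $G_i$ was chosen to be $g_L(x,\lambda)_i$. Then $g_L(x^*,\lambda^*)_i=0$ for $i\in J$, while $x_i^*$ is at a bound for $i\notin J$. So $J$ is one of the sets in (AS5).

If $G'(z^*)(d,w)=0$, the rows $i\notin J$ give $d_i=0$, and the remaining rows put $(d_{[J]},w)$ in the null space of (5.1). Hence $G'(z^*)$ is nonsingular, and (5.2) follows from $G(z)=G'(z^*)(z-z^*)+o(\|z-z^*\|)$. □

THEOREM 5.2. *Assume* (AS1). *Suppose that the whole sequence $\{x^{(k)}\}$ generated by Algorithm 1 or 2 converges to a point $x^*$ satisfying* (AS5), *and that*

$$\alpha_\eta<1,\qquad\beta_\eta<1,\qquad\alpha_\eta\le\alpha_\omega,\qquad\beta_\eta\le\beta_\omega. \tag{5.3}$$

*For Algorithm 2, suppose also that*

$$\|\hat\lambda^{(k+1)}-\lambda^*\|=O\big(\|x^{(k)}-x^*\|+\omega^{(k)}\big). \tag{5.4}$$

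*Then $\mu^{(k)}$ is eventually equal to a constant $\mu>0$. Moreover, $x^{(k)}$ converges to $x^*$, and $\bar\lambda^{(k)}$ and $\hat\lambda^{(k)}$ converge to $\lambda^*$, at least R-linearly with R-factor at most $\min(\mu,\gamma_1)^{\beta_\eta}$.*

*Proof.* With $J=I$, the last $m$ rows of (5.1) are independent, so (AS3) holds. By (2.2), $\hat g(x^*)+\hat A(x^*)^T\lambda^*=0$, so $\lambda^*=\lambda(x^*)$. Theorem 4.3 then shows that $\bar\lambda^{(k)}\to\lambda^*$ and that (5.4) holds for Algorithm 1 too. For both algorithms, therefore, $\hat\lambda^{(k)}\to\lambda^*$. Each $\lambda^{(k)}$ is either $\lambda^{(0)}$ or some $\hat\lambda^{(j)}$, so $\{\lambda^{(k)}\}$ is bounded.

By (3.1) and (5.3), $\omega^{(k)}\le(\omega_0/\eta_0)\eta^{(k)}$. Applying Lemma 5.1 at $(x^{(k)},\bar\lambda^{(k)})$ and using (3.2), (3.4), and (5.4), we obtain

$$\|x^{(k)}-x^*\|+\|\bar\lambda^{(k)}-\lambda^*\|+\|\hat\lambda^{(k+1)}-\lambda^*\|=O\big(\eta^{(k)}+\|c^{(k)}\|\big). \tag{5.5}$$

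Suppose that $\mu^{(k)}\to0$. For large $k$ we then have $\theta^{(k)}=\mu^{(k)}$. Also, Algorithm 2 accepts every late estimate, because the estimates are bounded and the acceptance threshold tends to infinity. Take $k$ large and look at the preceding iteration.

(a) If iteration $k-1$ was unsuccessful, then $\eta^{(k)}=\eta_0(\mu^{(k)})^{\alpha_\eta}$. Since $\{\lambda^{(k)}\}$ is bounded,

$$\mu^{(k)}\|\lambda^{(k)}-\lambda^*\|=O(\mu^{(k)})=O\big((\mu^{(k)})^{1-\alpha_\eta}\eta^{(k)}\big).$$

(b) If it was successful, then $\lambda^{(k)}=\hat\lambda^{(k)}$, $\|c^{(k-1)}\|\le\eta^{(k-1)}$, and $\eta^{(k)}=(\mu^{(k)})^{\beta_\eta}\eta^{(k-1)}$. By (5.5) at iteration $k-1$,

$$\mu^{(k)}\|\lambda^{(k)}-\lambda^*\|=O(\mu^{(k)}\eta^{(k-1)})=O\big((\mu^{(k)})^{1-\beta_\eta}\eta^{(k)}\big).$$

As $\alpha_\eta,\beta_\eta<1$, the two cases give $\mu^{(k)}\|\lambda^{(k)}-\lambda^*\|=o(\eta^{(k)})$. Combining this with (3.5) and (5.5), we find that

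$$\|c^{(k)}\|\le s_1\mu^{(k)}\|\bar\lambda^{(k)}-\lambda^*\|+s_1\mu^{(k)}\|\lambda^{(k)}-\lambda^*\|\le\tfrac12\big(\eta^{(k)}+\|c^{(k)}\|\big)$$

for all large $k$. Thus $\|c^{(k)}\|\le\eta^{(k)}$ for all large $k$, which contradicts $\mu^{(k)}\to0$.

Consequently all late iterations are successful, and $\mu^{(k)}$ settles at some $\mu>0$. From then on the right-hand side of (5.5) is $O(\eta^{(k)})$, and $\eta^{(k+1)}=\min(\mu,\gamma_1)^{\beta_\eta}\eta^{(k)}$. This gives the stated rate. □

## 6. An example

The proof of Theorem 4.3 applies to any positive tolerances with $\omega^{(k)}\to0$ and $\sum_k\eta^{(k)}<\infty$. For Algorithm 1, the second condition cannot be weakened to $\eta^{(k)}\to0$.

Take $B=R$, $f(x)=0$, $c(x)=x^3$, $S^{(k)}=1$, $\mu_0=\tau=\frac12$, and $\lambda^{(0)}=1$. Replace (3.1) by

$$\omega^{(k)}=3\mu^{(k)},\qquad\eta^{(k)}=(\mu^{(k)})^3.$$

Suppose that $\lambda=1/(2\mu)$, as is true initially, and choose $x=\mu$ for the next $1/(2\mu^3)$ iterations. Each of them is successful and increases $\lambda$ by $\mu^2$. Each also satisfies (3.2), since $\nabla_x\Phi=3\mu^2\bar\lambda$ and $0<\bar\lambda\le1/\mu$. At the end, $\lambda=1/\mu$.

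Now choose $x=-1$. Then $\bar\lambda=0$, so (3.2) holds, but the iteration is unsuccessful. Halving $\mu$ restores the relation $\lambda=1/(2\mu)$, and the cycle repeats. Both tolerances tend to zero, yet $-1$ is an infeasible limit point at which (AS3) holds.

The example depends on the failure of (AS3) at the other limit point, $0$. If the iterates are bounded and *every* limit point satisfies (AS3), then (4.1), which needs only $\omega^{(k)}\to0$, shows that $\{\bar\lambda^{(k)}\}$ is bounded. The multipliers of Algorithm 1 are then bounded too, and Lemma 4.2 is trivial. In that setting any tolerances tending to zero suffice, as CGT remark after their Theorem 4.4. Summability is what allows a conclusion about one limit point without assumptions on the others.

## 7. Further comments

Theorem 4.3 is Theorem 4.4 of CGT, and (4.1)–(4.3) are their estimates (4.18)–(4.20). They define $\hat A$ through the set $I_1$ of those $i\in I$ for which $x_i^{(k)}-u_i<(\nabla_x\Phi^{(k)})_i<x_i^{(k)}-l_i$ for all large $k\in K$. The first paragraph of our proof shows that $I_1=I$, so the rank conditions and least-squares multipliers are the same. Their assumption (AS2), that the iterates are bounded, is needed only to ensure that a limit point exists.

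Theorem 5.2 contains their Theorems 5.3 and 5.5. Condition (5.4) is their (5.33), and our R-factor equals theirs because $\beta_\eta=\min(\beta_\omega,\beta_\eta)$. Our hypotheses are slightly weaker: their assumption (AS4) of Lipschitz continuous second derivatives is not used, and equality is allowed in the last two conditions of (5.3). Convergence of the whole sequence cannot simply be dropped, as the example in § 6 of CGT shows. We have not revisited their supplementary results on the identification of active bounds and on second-order conditions.

## REFERENCES

R. ANDREANI, E. G. BIRGIN, J. M. MARTÍNEZ, AND M. L. SCHUVERDT, *Augmented Lagrangian methods under the constant positive linear dependence constraint qualification*, Math. Programming, 111 (2008), pp. 5–32.

D. P. BERTSEKAS, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

E. G. BIRGIN, A. DE MARCHI, AND P. MEHLITZ, *Elastically safeguarded augmented Lagrangian methods*, arXiv:2607.02697, 2026.

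E. G. BIRGIN, D. FERNÁNDEZ, AND J. M. MARTÍNEZ, *The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems*, Optim. Methods Softw., 27 (2012), pp. 1001–1024.

P. BORIE, F. BASTIN, AND S. DELLACHERIE, *A structured quasi-Newton augmented Lagrangian algorithm for nonlinear least squares with linear and nonlinear constraints*, arXiv:2607.11239, 2026.

A. R. CONN, N. I. M. GOULD, A. SARTENAER, AND PH. L. TOINT, *Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints*, SIAM J. Optim., 6 (1996), pp. 674–703.

A. R. CONN, N. I. M. GOULD, AND PH. L. TOINT, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.

F. FACCHINEI, A. FISCHER, AND C. KANZOW, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

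D. FERNÁNDEZ AND M. V. SOLODOV, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

M. P. FRIEDLANDER AND M. A. SAUNDERS, *A globally convergent linearly constrained Lagrangian method for nonlinear optimization*, SIAM J. Optim., 15 (2005), pp. 863–897; preprint arXiv:math/0301109.

M. R. HESTENES, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

C. KANZOW AND D. STECK, *On error bounds and multiplier methods for variational problems in Banach spaces*, SIAM J. Control Optim., 56 (2018), pp. 1716–1738.

J.-S. PANG AND L. QI, *Nonsmooth equations: motivation and algorithms*, SIAM J. Optim., 3 (1993), pp. 443–465.

M. J. D. POWELL, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.
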